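\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{notn}{Notation}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\title{Nested roots of $p$-adic residual polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A polynomial that minimises a sum of $p$-adic residuals is known to pass through data points. We ask how the choice of points changes with the degree, in the basic case where $x^n$ is approximated by a polynomial of lower degree. Over the reals, the roots of successive residual polynomials interlace. Our main result is that $p$-adically they are nested: for every compactly supported measure and every $L^q$ loss, an optimal residual of degree $n$ divides one of degree $n+1$. Choosing the roots greedily is therefore exactly optimal. So is any choice that cannot be improved by moving a single root.

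We deduce that the roots have multiplicity at most $\lceil 1/q\rceil$, which is sharp. We also find the counterpart of Szeg\H{o}'s limit theorem. For $q\ge1$, a positive continuous weight on $\Z_p$ changes the least loss by a factor that is a $p$-adically continuous function of the degree, and that oscillates between the minimum and the mean of the weight. On $k$ data points, optimal residuals of all degrees can be found in $O(k^2)$ operations, whereas lowering the degree of a polynomial by two is NP-hard.
\end{abstract}
\keywords{$p$-adic regression, extremal polynomials, greedy algorithms}
\subjclass[2020]{11S05, 41A50, 90C27}
\maketitle

\section{Introduction}

Anyone who fits a polynomial to data must choose its degree, and would like to know how much of the answer at one degree survives at the next. The cleanest version of this question concerns the approximation of $x^n$ by polynomials of lower degree. The residual is then a monic polynomial of degree $n$ with the least possible loss.

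Over the reals, with a squared loss, these residuals are the orthogonal polynomials. Three classical facts about them are as follows \cite{szego}.
\begin{description}
\item[Simplicity] Their roots are real and simple.
\item[Interlacing] The roots in consecutive degrees strictly alternate. In particular, no root survives from one degree to the next.
\item[Szeg\H{o}'s limit theorem] On an interval, inserting a positive continuous weight multiplies the least loss by a factor that converges, as $n\to\infty$, to a geometric mean of the weight.
\end{description}

Baker, McCallum and Pattinson \cite{bmp} proved a $p$-adic counterpart of the first fact. If the loss is a sum of $p$-adic absolute values over a finite set $S$, then the roots of the residual are simple and belong to $S$.

What are the $p$-adic counterparts of the other two?

We show that both are reversed. Every root can be kept when the degree goes up, so that one sequence of points solves the problem in all degrees. The factor in Szeg\H{o}'s theorem diverges as $n\to\infty$ unless the weight is constant, but it converges whenever $n$ converges $p$-adically.

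\subsection{Structure of the paper}

Sections \ref{sec:overview} and \ref{sec:problem} set up the problem. Section \ref{sec:main} proves the Nested Roots Theorem. Section \ref{sec:mult} determines how often a root can be repeated, and answers a question from \cite{bmp} about infinite sets of points. Section \ref{sec:szego} proves the counterpart of Szeg\H{o}'s theorem. Section \ref{sec:alg} draws the consequences for regression, and we end with some open problems.

Our starting point is the notion of a residual polynomial in \cite[Section 5]{bmp}. General $p$-adic linear regression has since been proved NP-hard, by Baker \cite{baker} for $p=2$ and by Mihara \cite{mihara} for every $p$. Heuristic methods are studied in \cite{lezeau,mihara-poly,salazar}, and Martins \cite{martins} gives a polynomial-time algorithm for minimising the largest residual. We know of no earlier work relating the minimisers of a summed $p$-adic loss in different degrees.

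The closest earlier result is due to Bhargava \cite{bhargava}, whose greedily constructed $p$-orderings give monic polynomials of least \emph{supremum} norm in every degree. Grinberg and Petrov \cite{gp} placed that theory in ultrametric spaces, and proved that sets of maximal perimeter have an exchange property of the kind in our Theorem \ref{main}(a). Nested optima are also known for ultrametric $k$-median and $k$-means clustering \cite{draganov}, where a point pays only for its distance to the nearest centre. Our loss is a sum of products of distances, and is covered by none of these results. We borrow two techniques: recursion over residue classes, as used for $p$-orderings in \cite{johnson}, and allocation by largest marginal gain \cite{fox}.

\section{A brief overview of $p$-adic clusters}\label{sec:overview}

Fix a prime $p$ and an exponent $0<q<\infty$. We write $|\cdot|$ for the $p$-adic absolute value, extended to an algebraic closure $\overline{\Q}_p$ of $\Q_p$, and put
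\[
\theta=p^{-q},\qquad d(x,y)=|x-y|^q .
\]
The function $d$ is an ultrametric, and diameters are measured using $d$.

By a \emph{measure} we mean a finite, non-zero, positive Borel measure on $\Q_p$ with compact support. Throughout, $\mu$ is a measure and $E$ is its support. The main examples are counting measure on a finite dataset and the Haar probability measure $\lambda$ on $\Z_p$.

A \emph{cluster} is a non-empty intersection of $E$ with a ball $a+p^j\Z_p$. If a cluster $C$ has more than one point, its diameter is $D=\theta^j$ for some integer $j$. Its \emph{children} $C_i$ are then its non-empty intersections with the cosets of $p^{j+1}\Z_p$. Each child is a cluster of diameter at most $\theta D$, and points in different children are at distance exactly $D$.

\section{Residual polynomials of least loss}\label{sec:problem}

\begin{problem}\label{prob}
Given $\mu$ and an integer $0\le n\le \#E$, find a monic $R\in\Q_p[x]$ of degree $n$ that minimises the loss $\int |R(x)|^q\,d\mu(x)$.
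\end{problem}

\begin{notn}
We call the solutions \emph{extremal}, and write $e_n(\mu)$ for their loss. A \emph{median} of a measure $\nu$ is a point $b\in\Q_p$ that minimises $\int|x-b|^q\,d\nu(x)$. A sequence $a_1,a_2,\dots$ with at most $\#E$ terms is \emph{greedy} if every $a_i$ is a median of the measure $\prod_{j<i}|x-a_j|^q\,\mu$.
\end{notn}

A greedy sequence thus adds the best possible root at each step and never revises an earlier choice.

\subsection{The roots lie in the data}

The following lemma adapts the nearest-point argument of \cite{bmp} to measures.

\begin{lemma}\label{support}
Every measure has a median, and all its medians lie in its support. Extremal polynomials exist, and all their roots lie in $E$.
\end{lemma}

\begin{proof}
Let $\nu$ be a measure, let $\beta\in\overline{\Q}_p$ lie outside its support, and let $b$ be a point of the support nearest to $\beta$. For $x$ in the support,
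\[
|x-b|\le\max(|x-\beta|,|\beta-b|)=|x-\beta|,
\]
and the inequality is strict near $b$. So $\int|x-b|^q\,d\nu<\int|x-\beta|^q\,d\nu$. Together with compactness, this proves the first statement.

Now let $R\in\overline{\Q}_p[x]$ be monic of degree $n\le\#E$, with a root $\beta\notin E$. The measure $\nu=|R(x)/(x-\beta)|^q\mu$ is non-zero, so replacing $\beta$ by a suitable point of $E$ strictly lowers the loss. We can repeat this until all roots lie in $E$. Among such polynomials the minimum is attained, since $E^n$ is compact.
\end{proof}

In particular, take $q=1$ and counting measure on a finite set $S\subset\Q$. The extremal polynomials of degree $n$ are then exactly the residual polynomials of $x^n$ with respect to $p$, $n-1$ and $S$, in the sense of \cite{bmp}.

\subsection{$p$-orderings do not solve the problem}

A $p$-ordering of $S$ places each new root where the current polynomial is largest. This can be the wrong choice for a summed loss. Take $p=2$, $q=1$ and $S=\{0,1,2,4,6,8\}$. The first two terms of any $2$-ordering have opposite parity, and the best such pair of roots has loss $\frac{22}{16}$. The polynomial $x(x-2)$ has loss $\frac{21}{16}$.

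\section{Nested Roots Theorem}\label{sec:main}

In this section we show that two local conditions on the roots are each equivalent to global optimality. All degrees are assumed to be at most $\#E$.

\begin{thm}\label{main}
Let $\mu$ be any measure and let $0<q<\infty$.
\begin{enumerate}
\item[(a)] If $R$ and $\widetilde R$ are extremal of degrees $n$ and $n+1$, then $\widetilde R$ has a root $b$ such that both $(x-b)R$ and $\widetilde R/(x-b)$ are extremal.
\item[(b)] For $R=\prod_{i=1}^n(x-a_i)$ with all $a_i\in\Q_p$, the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is extremal;
\item[(ii)] the $a_i$, in some order, form a greedy sequence;
\item[(iii)] every $a_i$ is a median of $\prod_{j\ne i}|x-a_j|^q\,\mu$.
\end{enumerate}
\end{enumerate}
\end{thm}

We first express the problem on a cluster in terms of its children. For a finite multiset $A$ of points of a cluster $C$, put
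\[
L_C(A)=\int_C\prod_{a\in A}d(x,a)\,d\mu(x).
\]
For every $m\ge0$, let $e_C(m)$ be the least value of $L_C$ on multisets of size $m$, and call the minimisers \emph{optimal in $C$}. Since $C$ is open in the support of $\mu$, we have $L_C(A)=0$ exactly when $A$ contains every point of $C$.

Suppose that $C$ has diameter $D>0$ and that $A$ has size $m$. Let $A_i$ be the part of $A$ in the child $C_i$, and let $m_i$ be its size. We call $(m_i)$ the \emph{allocation} of $A$. A point of $C_i$ is at distance $D$ from the other $m-m_i$ elements of $A$, so
\begin{equation}\label{split}
D^{-m}L_C(A)=\sum_i D^{-m_i}L_{C_i}(A_i).
\end{equation}
Define the \emph{costs} and \emph{gains} of the child $C_i$ by
\[
h_i(m)=D^{-m}e_{C_i}(m),\qquad \delta_i(m)=h_i(m)-h_i(m+1).
\]
Then
\begin{equation}\label{alloc}
D^{-m}e_C(m)=\min_{\sum m_i=m}\ \sum_i h_i(m_i)
=\mu(C)-\max_{\sum m_i=m}\ \sum_i\sum_{l<m_i}\delta_i(l).
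\end{equation}
By Equation (\ref{split}), $A$ is optimal in $C$ if and only if every $A_i$ is optimal in $C_i$ and its allocation attains the minimum in Equation (\ref{alloc}).

\begin{lemma}\label{gains}
The gains of every child of every cluster have these properties.
\begin{enumerate}
\item[(a)] $0\le\delta_i(m+1)\le\theta\,\delta_i(m)$.
\item[(b)] Replacing $\mu$ by a larger measure with the same support does not decrease $\delta_i(m)$.
\item[(c)] If $\delta_i(m)=0$, then $\#C_i\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $E$ is finite. We prove (a) and (b) by induction on $\#C_i$. If $C_i$ is a single point, its gains are $\mu(C_i),0,0,\dots$, and both claims hold.

Otherwise $C_i$ has diameter $\rho D$ with $0<\rho\le\theta$. Put
\[
u(m)=(\rho D)^{-m}e_{C_i}(m),\qquad \Delta(m)=u(m)-u(m+1).
\]
By induction, the gains of each child of $C_i$ form a non-increasing sequence. When Equation (\ref{alloc}) is applied to $C_i$, the maximum is therefore the sum of the $m$ largest of all these gains, and $\Delta(m)$ is the next largest. So $\Delta(m)$ is non-negative, non-increasing in $m$, and non-decreasing in $\mu$. The same is true of $u(m)=\sum_{l\ge m}\Delta(l)$, where we use that $u$ is eventually zero. Since $h_i(m)=\rho^m u(m)$,
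\[
\delta_i(m)=\rho^m\bigl((1-\rho)u(m)+\rho\,\Delta(m)\bigr).
\]
This proves (a) and (b).

For general $E$, choose a point of $E$ in each coset of $p^N\Z_p$ that meets $E$, and move the mass of the coset to that point. For large $N$, the chosen points in $C$ form a cluster of diameter $D$ for the new measure, and its children are the sets of chosen points in the $C_i$. A product of $m$ distances is uniformly continuous on $E^{m+1}$. Hence the new values of $e_{C_i}(m)$ tend to the old ones as $N\to\infty$, and (a) and (b) pass to the limit. For (b) we choose the same points for both measures.

Finally, adding any point of $C_i$ to a multiset multiplies $L_{C_i}$ by at most $\theta D$. So $\delta_i(m)\ge(1-\theta)h_i(m)$, which gives (c).
\end{proof}

By part (a), an allocation is optimal exactly when it collects the largest gains, that is, when
\begin{equation}\label{criterion}
\delta_i(m_i-1)\ge\delta_j(m_j)\quad\text{for all $i,j$ with $m_i\ge1$.}
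\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
The proof rests on two assertions. Each concerns finitely many points of a cluster $C$, and is proved by induction on the number of clusters inside $C$ that contain two distinct points among them. This number is finite, because $E$ is compact and the diameters of such clusters are bounded away from zero. If the number is positive, then $C$ itself is counted, so the number drops on passing to a child.

\begin{quote}
\emph{First assertion.} If $A$ and $A'$ are optimal in $C$, of sizes $m$ and $m+1$, then there is $b\in A'$ such that $A+b$ and $A'-b$ are optimal in $C$.
\end{quote}

In the base case all elements of $A$ and $A'$ equal one point $b$. Then $A+b=A'$ and $A'-b=A$.

Otherwise, let $(m_i)$ and $(m'_i)$ be the two allocations, and choose $i$ with $m'_i>m_i$. Raise $m_i$ by one and lower $m'_i$ by one. The new allocations have totals $m+1$ and $m$, and their combined cost differs from the old one by
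\[
\delta_i(m'_i-1)-\delta_i(m_i)\le0 .
\]
The old combined cost was the least possible for these two totals. So both new allocations are optimal, and $\delta_i(m'_i-1)=\delta_i(m_i)$.

It remains to find $b\in A'_i$ such that $A_i+b$ and $A'_i-b$ are optimal in $C_i$. If $m'_i=m_i+1$, the induction hypothesis supplies it. If $m'_i>m_i+1$, then Lemma \ref{gains}(a) forces $\delta_i(m_i)=0$, so $\#C_i\le m_i$. In that case $A_i$ and $A'_i$ each contain all of $C_i$, and $A'_i$ has a repeated point $b$. Both $A_i+b$ and $A'_i-b$ then have loss zero. The first assertion is proved.

Optimal multisets of every size exist. Hence every optimal multiset has an optimal extension by one point and, if it is non-empty, stays optimal after a suitable point is removed. It follows that adding best points one at a time always produces an optimal multiset, and that every optimal multiset arises in this way. Taking $C=E$ and using Lemma \ref{support}, we obtain (a) and the equivalence of (i) and (ii).

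Call $A$ \emph{stable in $C$} if replacing one of its elements by another point of $C$ never lowers $L_C$.

\begin{quote}
\emph{Second assertion.} A multiset that is stable in $C$ is optimal in $C$.
\end{quote}

The empty multiset is optimal, so in the base case $A$ consists of $m\ge1$ copies of a point $b$. Let $c\in C$ with $t=d(b,c)>0$, and put $g(x)=d(x,c)-d(x,b)$. Then $g(x)>0$ when $d(x,b)<t$, and $g(x)=0$ when $d(x,b)>t$. Consequently, for $0\le j\le m-1$ and all $x$,
\[
g(x)\left(\frac{d(x,b)}{t}\right)^{j}\ \ge\ g(x)\left(\frac{d(x,b)}{t}\right)^{m-1}.
\]
By stability the right side has a non-negative integral over $C$, and so the left side does too. Thus $b$ is a best point to add to $j$ copies of $b$, for every $j<m$. By the conclusion drawn from the first assertion, $A$ is optimal.

In the inductive step, Equation (\ref{split}) shows that each $A_i$ is stable in $C_i$, and hence optimal there. Suppose that the allocation is not optimal. By (\ref{criterion}), there are $i,j$ with $m_i\ge1$ and $\delta_i(m_i-1)<\delta_j(m_j)$. Here $i\ne j$, because gains are non-increasing. Remove a point from $A_i$ and add a point to $A_j$, keeping both optimal. This single replacement changes $D^{-m}L_C(A)$ by $\delta_i(m_i-1)-\delta_j(m_j)<0$, contradicting stability. The second assertion is proved.

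With Lemma \ref{support}, it shows that (iii) implies (i). That (i) implies (iii) follows from the definitions.
\end{proof}

\begin{remark}
Both assertions hold for a finite measure on any compact ultrametric space. The children of a cluster of diameter $D$ are then the classes of the relation $d(x,y)<D$. In Lemma \ref{gains}, one replaces $\theta$ by $\operatorname{diam}(C_i)/D<1$ and the cosets of $p^N\Z_p$ by small balls.
\end{remark}

\section{Multiple roots and infinite datasets}\label{sec:mult}

On a finite dataset a repeated root is wasted. On an infinite one it can be useful, because it makes the polynomial smaller at nearby points. The exponent $q=1$ used in \cite{bmp} is exactly the threshold for this effect.

\begin{thm}\label{mult}
Every root of an extremal polynomial has multiplicity at most $\lceil1/q\rceil$. For every $p$ and $q$, some measure attains this bound. In particular, extremal polynomials have simple roots for all measures if and only if $q\ge1$.
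\end{thm}

\begin{proof}
Suppose that an extremal $R$ has a root $a$ of multiplicity $k>\lceil 1/q\rceil$, so that $(k-1)q\ge1$. The point $a$ is a median of $\nu=|R(x)/(x-a)|^q\mu$. For $j\in\Z$, put
\[
B_j=a+p^j\Z_p,\qquad t_j=p^j\nu(B_j).
\]
There is a constant $K$ with $|R(x)/(x-a)|^q\le K|x-a|$ on $E$. Hence $t_j\le K\mu(B_j\setminus\{a\})$, which tends to $0$ as $j\to\infty$. Also $t_j\to0$ as $j\to-\infty$, and the $t_j$ are not all zero. We can therefore fix the last index $j$ at which $t_j$ is maximal.

For $b\in B_j$ we have
\[
\int|x-b|^q\,d\nu=K'-\sum_{l>j}(\theta^{l-1}-\theta^l)\,\nu(b+p^l\Z_p),
\]
where $K'$ does not depend on $b$. If $b$ is uniformly distributed in $B_j$ and $l>j$, the average of $\nu(b+p^l\Z_p)$ is
\[
p^{j-l}\nu(B_j)=p^{-l}t_j>p^{-l}t_l=\nu(a+p^l\Z_p).
\]
So some $b$ does strictly better than the median $a$, a contradiction.

For sharpness, let $k=\lceil1/q\rceil$ and $\mu=|x|^{-(k-1)q}\lambda$. This measure is finite because $(k-1)q<1$. Now $|x^{k-1}|^q\mu=\lambda$, and $0$ is a median of $\lambda$ by translation invariance. By condition (iii) of Theorem \ref{main}, $x^k$ is extremal.
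\end{proof}

For $q\ge1$ there are no further restrictions on the sequence of roots. The following corollary plays the part of Favard's theorem.

\begin{corollary}
Let $q\ge1$. An infinite sequence in $\Q_p$ is greedy for some measure if and only if it is bounded and its terms are distinct.
\end{corollary}

\begin{proof}
Necessity follows from Lemma \ref{support} and Theorems \ref{main} and \ref{mult}. Conversely, put $R_n=\prod_{i\le n}(x-a_i)$. Give the points $a_i$ positive masses $w_i$, chosen in turn so small that
\[
w_i|R_n(a_i)|^q\le2^{-i}\,w_{n+1}|R_n(a_{n+1})|^q\quad\text{whenever } 0\le n<i-1 .
\]
For the resulting measure $\mu$, the point $a_{n+1}$ carries more than half the mass of $|R_n|^q\mu$. By the triangle inequality for $d$, it is a median.
\end{proof}

Theorem 4 of \cite{bmp} says that if $Q$ is a best approximation of degree at most $n$ to a polynomial $P$ on a finite set of at least $n+1$ points, then $P-Q$ has at least $n+1$ distinct roots in that set. Its authors ask whether this remains true for infinitely many points. When the sum is replaced by an integral, the answer is as follows.

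\begin{thm}\label{infinite}
Let $q=1$ and let $E$ be infinite. Let $P\in\Q_p[x]$ have degree greater than $n$, and let $Q$ minimise $\int|P-Q|\,d\mu$ among polynomials of degree at most $n$.
\begin{enumerate}
\item[(a)] $P-Q$ has at least $n+1$ roots in $E$, counted with multiplicity.
\item[(b)] If $\deg P=n+1$, these roots are distinct.
\item[(c)] For every $p$ there is an example with $n=1$ and $E=\Z_p$ in which $P-Q$ has only one distinct root.
\end{enumerate}
\end{thm}

\begin{proof}
Write $P-Q=Vg$, where $V$ has all its roots in $E$ and $g$ has none there. Suppose that $\deg V\le n$. Comparing $Q$ with the polynomials $Q+\alpha V$ shows that $0$ is a median of the image of $|V|\mu$ under $g$. That image is supported in $g(E)$, which does not contain $0$. This contradicts Lemma \ref{support} and proves (a). Part (b) follows from Theorem \ref{mult}.

For (c), choose a prime $\ell>p$ and put $P=x^{\ell+1}$. Let $\sigma_j$ be the uniform probability measure on the sphere $|x|=p^{-j}$. For $0<\tau<1$, let $\mu$ be $\sum_{j\ge0}\tau^j\sigma_j$ together with an atom at $0$ of mass greater than $1/(1-\tau)$. The atom outweighs all the remaining mass, so deleting a non-zero constant term from a line strictly lowers its loss.

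The best lines are therefore the $\alpha x$ for which $\alpha$ is a median of the image of $|x|\mu$ under $x\mapsto x^\ell$. By Lemma \ref{support}, $\alpha=b^\ell$ for some $b\in\Z_p$. Suppose that $b\ne0$, and write $|b|=p^{-j}$. The map $u\mapsto u^\ell$ is an automorphism of $\Z_p^\times$, so it preserves $\sigma_0$, and
\[
\int|u^\ell-1|\,d\sigma_0=\int|u-1|\,d\sigma_0=1-\frac{p}{p^2-1}.
\]
Summing over the spheres, the loss of $\alpha x$ minus the loss of the zero line is
\[
\tau^jp^{-j(\ell+1)}\left(-\frac{p}{p^2-1}+\sum_{i\ge1}\tau^i\bigl(p^{-i}-p^{-i(\ell+1)}\bigr)\right).
\]
The bracket does not depend on $j$, and as $\tau\to1$ it tends to
\[
\frac1{p^2-1}-\frac1{p^{\ell+1}-1}>0 .
\]
For $\tau$ close to $1$ the unique best line is thus $Q=0$, and $P-Q=x^{\ell+1}$.
\end{proof}

\section{A $p$-adic counterpart of Szeg\H{o}'s theorem}\label{sec:szego}

We now take $\mu=w\lambda$ for a positive weight $w$ on $\Z_p$, and abbreviate $e_n(w\lambda)$ to $e_n(w)$. For $0\le i<p$, put $w_i(x)=w(i+px)$. Rescaling the children of $\Z_p$ turns Equation (\ref{alloc}) into
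\begin{equation}\label{rec}
e_n(w)=\frac1p\ \min_{\sum m_i=n}\ \sum_{i=0}^{p-1}\theta^{m_i}e_{m_i}(w_i).
\end{equation}

\subsection{Distribution of the roots}

A weight that is bounded above and below can draw only a bounded number of extra roots into any ball, however large the degree is.

\begin{thm}\label{disc}
Let $w$ be measurable with $1\le w\le\Lambda$, and put $T=1+\lfloor(\log_p\Lambda)/q\rfloor$. Let $R$ be extremal of degree $n$.
\begin{enumerate}
\item[(a)] The numbers of roots of $R$ in two children of any ball in $\Z_p$ differ by at most $T$. The number of roots in a ball $B\subseteq\Z_p$ differs from $n\lambda(B)$ by less than $T$.
\item[(b)] For $w=1$, the extremal polynomials are exactly the monic polynomials with all roots in $\Z_p$ whose root counts in two children of a ball always differ by at most $1$. In particular, $x(x-1)\cdots(x-n+1)$ is extremal for every $p$ and $q$.
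\end{enumerate}
\end{thm}

\begin{proof}
Let $\delta(m)>0$ denote the common gains of the children of $\Z_p$ when $w=1$. By Lemma \ref{gains}(b), the gains for $w$ satisfy $\delta\le\delta_i\le\Lambda\delta$. If $m_i>m_j$ in an optimal allocation, then (\ref{criterion}) and Lemma \ref{gains}(a) give
\[
\delta(m_j)\le\delta_j(m_j)\le\delta_i(m_i-1)\le\Lambda\,\theta^{m_i-1-m_j}\,\delta(m_j).
\]
Hence $m_i-m_j\le T$. The roots in any ball are optimal in that ball, so after rescaling the same bound applies there.

The count in a child therefore differs from $1/p$ times the count in its parent by at most $T(1-1/p)$. If the parent's count differs from its share of $n$ by less than $T$, then the child's does so by less than $T/p+T(1-1/p)=T$. Induction on the depth proves (a).

The condition in (b) is necessary by (a) with $\Lambda=1$. We prove sufficiency by induction on $n$. For $n\le1$ it follows from translation invariance. For $n\ge2$, each child of $\Z_p$ contains at most $\lceil n/p\rceil<n$ roots, and these are optimal there by induction. The allocation is a permutation of an optimal one, so it is optimal by symmetry.
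\end{proof}

\subsection{The least loss as a function of the degree}

\begin{thm}\label{szego}
Let $q\ge1$, and let $w$ be continuous and positive on $\Z_p$. There is a continuous function $\Phi_w:\Z_p\to\mathbb{R}$ such that
\[
\frac{e_n(w)}{e_n(1)}=\Phi_w(n)\quad\text{for all integers }n\ge0 .
\]
Its maximum is $\Phi_w(0)=\int w\,d\lambda$, and its minimum is $\Phi_w(-1)=\min w$. Consequently
\[
\limsup_{n\to\infty}\frac{e_n(w)}{e_n(1)}=\int w\,d\lambda,\qquad
\liminf_{n\to\infty}\frac{e_n(w)}{e_n(1)}=\min w .
\]
For each $q<1$, there is a locally constant positive $w$ for which no such continuous function exists.
\end{thm}

The nearest Archimedean phenomena are Widom's almost periodic asymptotics on sets with several components \cite{widom}, and the limit periodic recurrence coefficients attached to certain Julia sets \cite{bbm}. The digit recursion that opens our proof resembles the one used for the latter.

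\begin{proof}
\emph{The constant weight.} Put $U_n=e_n(1)$ and $r_n=U_{n+1}/U_n\in(0,1]$. By Equation (\ref{rec}) and Theorem \ref{disc}(b),
\begin{equation}\label{haar}
U_{pn+j}=p^{-1}\theta^nU_n\,(p-j+j\theta r_n)\qquad(0\le j\le p).
\end{equation}
So $r_{pn+j}=f_j(r_n)$ for $0\le j<p$, where
\[
f_j(s)=\frac{p-j-1+(j+1)\theta s}{p-j+j\theta s}.
\]
Each $f_j$ maps $[0,1]$ into itself, and its denominator is at least $1+\theta s$ there. Since $q\ge1$, we have $p\theta\le1$. Thus for $s,t\in[0,1]$,
\begin{equation}\label{contract}
|f_j(s)-f_j(t)|_\infty
=\frac{p\theta\,|s-t|_\infty}{(p-j+j\theta s)(p-j+j\theta t)}
\le\frac{|s-t|_\infty}{1+\theta|s-t|_\infty},
\end{equation}
where $|\cdot|_\infty$ is the real absolute value.

If $n\equiv n'\pmod{p^m}$, then $r_n$ and $r_{n'}$ are images of two points of $[0,1]$ under the same composition of $m$ of these maps. By (\ref{contract}) they differ by at most $1/(1+m\theta)$. Hence $n\mapsto r_n$ extends to a continuous function $r:\Z_p\to[0,1]$, which satisfies $r(pz+j)=f_j(r(z))$.

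Taking $z=-1$ and $j=p-1$ shows that $r(-1)$ is a fixed point of $f_{p-1}$. So is $0$, and (\ref{contract}) allows only one fixed point. Therefore
\begin{equation}\label{minusone}
r(-1)=0 .
\end{equation}

For $k\in\Z$, define a continuous function $H_k:\Z_p\to[0,\infty]$ by
\[
H_k(z)=
\begin{cases}
\theta^k\,r(z)r(z+1)\cdots r(z+k-1) & \text{if } k\ge0,\\[2pt]
\theta^k\big/\bigl(r(z-1)r(z-2)\cdots r(z+k)\bigr) & \text{if } k<0,
\end{cases}
\]
with $H_0=1$ and $1/0=\infty$. Let $n\ge0$ be an integer. If $n+k\ge0$, then $H_k(n)=\theta^kU_{n+k}/U_n$. If $n+k<0$, then $H_k(n)=\infty$ by Equation (\ref{minusone}). These functions thus give an infinite cost to a negative number of roots.

\emph{Locally constant weights.} Rescale $w$ so that $1\le w\le\Lambda$, and let $T$ be as in Theorem \ref{disc}. Suppose that $w$ is constant on the cosets of $p^N\Z_p$. We construct $\Phi_w$ by induction on $N$, the case $N=0$ being immediate. For $N\ge1$, the functions $\Phi_{w_i}$ exist by induction and take values in $[1,\Lambda]$. For $z\in\Z_p$ and $0\le j<p$, define
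\begin{equation}\label{phi}
\Phi_w(pz+j)=\frac{1}{p-j+j\theta r(z)}\ \min_{(k_i)}\ \sum_{i=0}^{p-1}\Phi_{w_i}(z+k_i)\,H_{k_i}(z),
\end{equation}
where $(k_i)$ ranges over the integer vectors with sum $j$ and entries between $-T$ and $T$.

This is a minimum of finitely many continuous functions with values in $[0,\infty]$. It is finite, because a vector of zeros and ones is allowed. So $\Phi_w$ is continuous and real-valued. By Theorem \ref{disc}, every optimal allocation of $pn+j$ roots has the form $(n+k_i)$ for one of these vectors. Vectors with some $n+k_i<0$ contribute $\infty$. Dividing Equation (\ref{rec}) by Equation (\ref{haar}) now shows that $\Phi_w(pn+j)=e_{pn+j}(w)/U_{pn+j}$.

The same induction gives $\Phi_w(-1)\le\min w$. Indeed, take $z=-1$ and $j=p-1$ in Equation (\ref{phi}). Set $k_i=0$ for one index $i$ with $\min w_i=\min w$, and set all other entries to $1$. By Equation (\ref{minusone}), the denominator is $1$ and $H_1(-1)=0$. Hence $\Phi_w(-1)\le\Phi_{w_i}(-1)\le\min w$.

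\emph{Continuous weights.} Keep the normalisation $1\le w\le\Lambda$. Given $0<\varepsilon<1$, choose a locally constant $v$ with $(1-\varepsilon)w\le v\le(1+\varepsilon)w$. Then $e_n(v)/U_n$ and $e_n(w)/U_n$ differ by at most $\varepsilon\Lambda$ for all $n$. The non-negative integers are dense in $\Z_p$, so the functions $\Phi_v$ converge uniformly as $\varepsilon\to0$. Their limit is the required $\Phi_w$, and it satisfies $\Phi_w(-1)\le\min w$.

\emph{The extreme values.} Clearly $e_n(w)\ge U_n\min w$ and $e_0(w)=\int w\,d\lambda$. If $R$ is extremal of degree $n$ for $\lambda$, then averaging over its translates gives
\[
e_n(w)\le\iint|R(x-t)|^q\,w(x)\,d\lambda(x)\,d\lambda(t)=U_n\int w\,d\lambda .
\]
This identifies the minimum and maximum of $\Phi_w$. The upper and lower limits are reached along $n=p^m$ and $n=p^m-1$, which tend $p$-adically to $0$ and $-1$.

\emph{Failure for $q<1$.} Equation (\ref{haar}) still holds, and
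\[
\frac1{f_{p-1}(s)}=\frac{1}{p\theta}\cdot\frac1s+\frac{p-1}{p}.
\]
Now $p\theta>1$, so the numbers $1/r_{p^m-1}$ are bounded by a constant $K$. Let $w$ equal $\Lambda$ on $p\Z_p$ and $1$ elsewhere. For $n=p^m$, the allocation $(n+1,n-1,n,\dots,n)$ gives
\[
\frac{e_{pn}(w)}{U_{pn}}\le\frac{\Lambda\theta+K/\theta+p-2}{p}.
\]
For large $\Lambda$, this constant is less than $e_0(w)/U_0=(\Lambda+p-1)/p$. The ratio is then discontinuous at $0$.
\end{proof}

\section{Implications of the Nested Roots Theorem for regression}\label{sec:alg}

In this section $q=1$ and $\mu$ is counting measure on a set $S\subset\Q$ of $k$ points.

\subsection{Algorithm}

The exhaustive method of \cite{bmp} examines $\binom kn$ candidates to find a residual polynomial of degree $n$. Theorem \ref{main} removes the search.

\begin{corollary}
A greedy sequence of length $k$, and hence the roots of an extremal polynomial of every degree, can be found with $O(k^2)$ distance evaluations, comparisons and arithmetic operations.
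\end{corollary}

\begin{proof}
There are fewer than $2k$ clusters, and their tree can be built from the pairwise distances in $O(k^2)$ operations. Maintain the weights $\omega(x)=|R(x)|$ of the current polynomial $R$. One pass up the tree finds the total weight $\omega(C)$ of every cluster. For $b\in S$,
\[
\sum_{x\in S}\omega(x)|x-b|=\sum_{C\ni b,\ \#C>1}\operatorname{diam}(C)\,\bigl(\omega(C)-\omega(C_b)\bigr),
\]
where $C_b$ is the child of $C$ containing $b$. One pass down the tree evaluates this for every $b$. So each of the $k$ greedy steps takes $O(k)$ operations.
\end{proof}

\subsection{Other target values}

The same points solve a larger class of regression problems, much as Markov's canonical nodes do in real $L^1$ approximation.

\begin{corollary}
Let $1\le n\le k-2$. Suppose that all divided differences of order $n+1$ of a function $y:S\to\Q$ have the same absolute value $c>0$. Then the polynomials $Q$ of degree at most $n$ that minimise $\sum_{x\in S}|y(x)-Q(x)|$ are exactly those that interpolate $y$ at the first $n+1$ terms of a greedy sequence.
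\end{corollary}

\begin{proof}
By \cite[Theorem 1 and Corollary 3]{bmp}, a minimiser exists, and every minimiser interpolates $y$ at $n+1$ points of $S$. If $Q$ interpolates at $a_1,\dots,a_{n+1}$, Newton's error formula gives $|y(x)-Q(x)|=c\prod_i|x-a_i|$ on $S$. Now apply Theorem \ref{main}.
\end{proof}

For example, let $S\subset\Z$ and $y(x)=1/(1-px)$. The divided difference at $x_0,\dots,x_m$ is $p^m/\prod_i(1-px_i)$, so the hypothesis holds for every $n$. The partial sums of a single Newton series are then best fits in all these degrees.

\subsection{Lowering the degree by two}

If $\deg P=n+1$, the greedy algorithm finds a best approximation to $P$ of degree at most $n$. One further degree makes the problem hard. The reduction below encodes a subset sum as a sum of roots, a device used for Reed--Solomon codes by Cheng and Murray \cite{cm}.

\begin{thm}
Fix a prime $p$. Given a finite set $S\subset\Z$, a polynomial $P\in\Z[x]$ of degree $n+2$ and a rational number $L$, it is NP-hard to decide whether some $Q$ of degree at most $n$ has $\sum_{x\in S}|P(x)-Q(x)|\le L$.
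\end{thm}

\begin{proof}
Take a Subset Sum instance with items $s_1,\dots,s_h$ and target $t$. Pad it with zeros to $N=2^m$ items, where $2h\le N<4h$. Let $M$ be the least power of $p$ exceeding $N$, and put
\[
c_j=1+Ms_j,\qquad t'=h+Mt .
\]
A selection of the $c_j$ with sum $t'$ has exactly $h$ members, and the corresponding $s_j$ sum to $t$. Conversely, a solution of the original instance can be padded with zeros to have $h$ members. So the new instance is equivalent to the old one, and $p$ divides no $c_j$.

Let $b_1,\dots,b_N$ be the integers in $[0,p^m)$ whose base-$p$ digits are all $0$ or $1$. Let $S$ be the union of the pairs $\{b_j,\ b_j+p^mc_j\}$. The clusters of $S$ form a complete binary tree. The two children of any cluster are isometric, so they have the same gains $\delta$.

Consider an optimal multiset in a cluster of at least four points, whose size is half that of the cluster. If its allocation had $m_1\ge m_2+2$, then (\ref{criterion}) and Lemma \ref{gains}(a) would give $\delta(m_2)\le\delta(m_1-1)\le\theta\delta(m_2)$. This contradicts Lemma \ref{gains}(c), so the allocation is an equal split. Hence an extremal polynomial of degree $N$ has one root in each pair. Every such choice of roots is extremal, because exchanging the two points of a pair is an isometry of $S$.

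Let $L$ be this common loss, let $n=N-2$, and put
\[
P=x^N-\Bigl(\sum_jb_j+p^mt'\Bigr)x^{N-1}.
\]
Some $P-Q$ has loss at most $L$ exactly when some extremal polynomial of degree $N$ has root sum $\sum_jb_j+p^mt'$. This happens exactly when a selection of the $c_j$ has sum $t'$. The construction takes polynomial time.
\end{proof}

\section{Open problems}

The proof of Theorem \ref{szego} uses the continuity and positivity of $w$. What happens for a weight that has zeros, or that is merely integrable? Which compact sets can replace $\Z_p$?

How much of $w$ can be recovered from $\Phi_w$? Isometries of $\Z_p$ leave $\Phi_w$ unchanged, so at best $w$ is determined up to isometry.

In the setting of Theorem \ref{infinite}, how few distinct roots can $P-Q$ have for a given $n$? Can there be fewer than $n+1$ when $\mu$ is Haar measure?

Theorem \ref{main} shows that, on a finite dataset, repeatedly improving one root always ends at a global minimum. How many moves are needed if the best available move is made each time?

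\section{Conclusion}

The $p$-adic residual polynomials of a measure are governed by greedy sequences of points. Nesting takes the place of interlacing, and continuity in the $p$-adic value of the degree takes the place of Szeg\H{o}'s limit. Both come from one property: once the loss is scaled by the diameter of a cluster, each further root placed in a child gains less than the one before.

\end{document}
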